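# When Does a Learned Clipping Geometry Collapse? A Sharp Phase Transition in Noise-Corrected DPSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of Differentially Private Stochastic Gradient Descent (DPSGD) learn an ellipsoidal clipping region from gradients they have already released. The ellipsoid also shapes the noise, so the estimator is fed its own output. We ask when this loop is stable, and answer the question for the noise-corrected recursion of CA-DPSGD. The answer depends on one number, $\alpha=C^2/((1-\beta)d\sigma^2)$. If $\alpha<1$, the geometry collapses on every problem with dense gradients. The squared norm of the clipped gradient falls to at most $d^{1-1/\alpha+o(1)}C^2$, and a constant fraction of the noise gathers on a single coordinate. The threshold and the exponent of the collapsing volume are both sharp. Block-diagonal geometries collapse exponentially, with no polynomial floor. Finally, subtracting slightly less than the true noise variance keeps the diagonal geometry stable for every $\alpha$.

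## 1 Introduction

DPSGD (Abadi et al., 2016) clips per-sample gradients to a Euclidean ball of radius $C$ and adds Gaussian noise of scale $\sigma$ to their average. When gradients are anisotropic, an ellipsoid can lose less information than a ball for the same total noise. Xu et al. (2026) learn the ellipsoid during training. Their method, CA-DPSGD, keeps a moving average of squared privatized gradients with decay $\beta$, removes the known contribution of the noise, and builds the next ellipsoid from the result.

This design forms a loop. A coordinate that receives a large noise draw gets a longer axis, and a longer axis receives more noise. The correction cancels this effect in expectation, but it does not say whether the fluctuations accumulate. Existing convergence bounds do not say either, because they are stated in terms of whatever geometry the algorithm produces.

We therefore ask: *how much gradient signal does a learned clipping geometry need in order to survive its own noise?* We study the published recursion itself, including its lagged scaling factor, without assuming that the geometry is frozen or stationary. **The paper makes three contributions:**

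- We prove that the geometry collapses when $\alpha<1$, for all losses with dense gradients, and we bound the speed and depth of the collapse (Theorem 1).
- We show that the threshold, the depth and the degree of noise concentration cannot be improved (Theorem 2).
- We give a one-line repair with a stability guarantee for every $\alpha$ (Theorem 3), and show that block-diagonal geometries are more fragile than diagonal ones (Theorem 4).

## 2 Related Work

AdaCliP (Pichapati et al., 2019) derives the square-root rule for a diagonal geometry and estimates it from released gradients. GeoClip (Gilani et al., 2025) extends the rule to full matrices. Both clamp their estimates to a preset range. Their convergence bounds, like that of Xu et al. (2026), contain the learned matrices as unevaluated terms. DP-MacAdam (Tasnim et al., 2026) proves that its variance estimate is unbiased while treating the geometry as constant. Xu et al. (2026) bound the one-step change of their moving average and assume that the clipping matrix is bounded below. To our knowledge, none of these works determines the long-run behavior of the loop.

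Outside privacy, refitting a Gaussian to its own samples drives its variance to zero (Shumailov et al., 2024; Suresh et al., 2024). Condensation under multiplicative noise is also known from models of wealth and markets (Bouchaud and Mézard, 2000; Chatterjee and Pal, 2010). In our setting the total variance is fixed, and the signal is itself clipped by the current estimate. Appendix A explains what we take from these lines of work.

## 3 Preliminaries

Write $\langle z\rangle=d^{-1}\sum_i z_i$ for $z\in\mathbb R^d$. Products and functions of vectors act entrywise. At step $t$, the algorithm takes a batch of $B$ samples and clips each gradient to radius $C$ in the norm $\|g\|_{G_t}=(g^\top G_tg)^{1/2}$. Let $\bar g_t$ be the average of the clipped gradients. The algorithm releases $\tilde g_t=\bar g_t+\sigma G_t^{-1/2}Z_t$ with $Z_t\sim\mathcal N(0,I_d)$. It then updates

$$
\begin{aligned}
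\tilde v_{t+1}&=\beta\tilde v_t+(1-\beta)\tilde g_t^2, & \tilde v_{t+1}&=v_{t+1}+\frac{\omega\sigma^2}{\lambda_t}\sqrt{v_{t+1}},\\
\lambda_{t+1}&=\langle\sqrt{v_{t+1}}\rangle, & G_{t+1}&=\lambda_{t+1}\,\mathrm{diag}(v_{t+1}^{-1/2}),
\end{aligned}\tag{1}
$$

where the second equation defines $v_{t+1}>0$. We set $\omega=\beta^m$ for a constant $m\ge0$. **CA-DPSGD is the case $m=0$.**

Put $\gamma=1-\beta$. Xu et al. do not specify initial values. We use the isotropic start $G_0=I_d$, $\tilde v_0=\sigma^2\mathbf 1$, $\lambda_0=\sigma\sqrt\gamma$ and $v_0=\lambda_0^2\mathbf 1$.

**Assumption 1 (Scaling).** For constants $a\in(0,1)$ and $\alpha>0$,
$$d^{-1/a}\le\gamma\le d^{-a},\qquad C^2\le\alpha\gamma d\sigma^2 .$$

**Assumption 2 (Dense Gradients).** For a constant $K\ge1$, every per-sample gradient $g$ satisfies
$$\langle g^4\rangle^{1/2}\le K\Big(\prod_i g_i^2\Big)^{1/d}.$$

A long vector of independent standard Gaussians satisfies Assumption 2 with $K=7$, with probability tending to one. The condition is invariant under scaling, so a generalized linear model satisfies it whenever its feature vectors do. For sparse gradients, a thin ellipsoid can be the intended outcome.

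Both assumptions hold throughout, and all limits are as $d\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Error terms depend only on the fixed constants. They are uniform over the loss, the data, the batch selection and the rule that updates the model. We call $T$ a *long horizon* if $\gamma^2T\to\infty$ and $T\le d^A$ for some constant $A$.

## 4 Curvature-Aware Clipping in Closed Loop

### 4.1 Dynamics of the Clipping Geometry

Let $s_t$ be the diagonal of $G_t^{-1}$. By (1), $\langle s_t\rangle=1$, so coordinate $i$ receives the fraction $s_{t,i}/d$ of the noise variance. We track the *volume* and the *noise concentration*

$$V_t=\det(G_t)^{-1/d}\in(0,1],\qquad \Pi_t=\sum_i(s_{t,i}/d)^2\in[1/d,1].$$

Vanilla DPSGD has $V_t=1$ and $\Pi_t=1/d$. Some coordinate always receives at least the fraction $\Pi_t$ of the noise. Let $F_t$ be the second-moment matrix of the per-sample gradients.

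**Lemma 1 (Volume Controls the Signal).**
$$\|\bar g_t\|_2^2\le d\langle\bar g_t^4\rangle^{1/2}\le KC^2V_t,\qquad \mathrm{Tr}(G_tF_t)\ge\frac{\mathrm{Tr}(F_t)}{KV_t}.$$

A small volume therefore removes the gradient from the update, while the total noise variance stays at $d\sigma^2$. It also inflates $\mathrm{Tr}(G_tF_t)$, the quantity that CA-DPSGD is designed to minimize.

To describe the loop, rescale so that $\sigma=1$. Set $\lambda_{-1}=\omega\lambda_0/\beta$ and

$$y_t=\tilde v_t,\quad h_t=G_t^{1/2}\bar g_t,\quad \chi_t=(h_t+Z_t)^2,\quad r_t=\frac{\omega\lambda_t}{\lambda_{t-1}},\quad k_t=\frac{r_t}{r_t+\lambda_t^2s_t},\quad \nu_t=\frac{\gamma}{\beta r_t+\gamma}.$$

**Lemma 2 (Multiplicative Form).** For all $t\ge0$, we have $y_t=s_t(r_t+\lambda_t^2s_t)$ and
$$y_{t+1}=(\beta+\gamma/r_t)\,y_t\,(1+U_t),\qquad U_t=\nu_t(k_t\chi_t-1).\tag{2}$$

Both lemmas are proved in Appendix B.

Equation (2) suggests where the threshold lies. When $k_t$ and $r_t$ are near 1, the noise multiplies each coordinate by about $1+\gamma(Z^2-1)$. This factor has mean one, but its logarithm has mean about $-\gamma^2$. The signal adds about $\gamma\langle h_t^2\rangle$ to the average logarithm, and clipping caps this at $\alpha\gamma^2$.

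The difficulty is that $k_t<1$ pulls long axes back, which could stabilize the loop. We show that, with exact noise correction, the accumulated pull is at most the accumulated signal, up to lower-order terms (Lemma 5). The pull therefore disappears together with the signal.

### 4.2 Our Proposed Algorithm: Damped Noise Correction

Algorithm 1 restores the pull by using $\beta^m\sigma^2$ in place of $\sigma^2$ in the correction. The injected noise and the cost per step are unchanged.

> **Algorithm 1: CA-DPSGD with Damped Noise Correction**
>
> **Require:** learning rate $\eta$, and $C,\sigma,T,\beta,m$ with $m>2$.
>
> **For** $t=0,\dots,T-1$:
> 1. Clip the batch in the $G_t$-norm and average it to obtain $\bar g_t$.
> 2. Set $\tilde g_t=\bar g_t+\sigma G_t^{-1/2}Z_t$ and $x_{t+1}=x_t-\eta\tilde g_t$.
> 3. Set $\tilde v_{t+1}=\beta\tilde v_t+(1-\beta)\tilde g_t^2$ and $c_t=\beta^m\sigma^2/\lambda_t$.
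> 4. Set $v_{t+1}=\big(\sqrt{c_t^2+4\tilde v_{t+1}}-c_t\big)^2/4$.
> 5. Compute $\lambda_{t+1}$ and $G_{t+1}$ by (1).
>
> **Return** $x_T$.

The uncorrected fraction of the noise variance is $1-\beta^m\le m\gamma$. For $\beta=0.999$ and $m=4$, this is $0.4\%$.

## 5 Theoretical Analysis

**Privacy Guarantee.** In every variant considered here, $G_t$ is a function of earlier releases. Given those releases, $G_t^{1/2}\tilde g_t$ is an ordinary DPSGD release. Hence the privacy analysis of Xu et al. (2026) applies with the same $\sigma$.

**Collapse Below the Threshold.** Let $n=\gamma^{-2}\log d$.

**Theorem 1.** Let $m=0$, $\alpha<1$ and $\tau>0$. There are constants $c,L_0>0$ such that the following hold.

(a) W.h.p., simultaneously for all $t\le cn$,
$$V_t\le(1+o(1))\,e^{-(1-\alpha)\gamma^2t}.$$

(b) For each $t\ge L_0n$, w.h.p. (uniformly in $t$),
$$V_t\le d^{\,1-1/\alpha+\tau},\qquad \lambda_t\le\sigma d^{-1/\gamma},$$
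and the average of $\Pi_j$ over the $\lfloor L_0n\rfloor$ steps before $t$ is at least $1-\alpha-\tau$.

Part (b) has no upper limit on $t$, so the collapse is not a transient. At $\alpha=1/2$, Lemma 1 shows that $\mathrm{Tr}(G_tF_t)$ exceeds its value under vanilla DPSGD by a factor of at least $d^{1-\tau}/K$. The corrected second-moment estimate essentially vanishes, however large the true gradients are. Moreover, the condition $G_t\succeq\mu I_d$ in the convergence theorem of Xu et al. can hold only with $\mu=O(1/d)$. Appendix D contains the proof.

**Sharpness.** The next result concerns problems for which $I_d$ is already the best diagonal geometry.

**Theorem 2.** Let $m=0$ and $C^2=\alpha\gamma d\sigma^2$. Suppose that at each step all samples share a gradient $g_t$ whose entries have equal magnitude, with $\|g_t\|_2\ge C$. A linear loss with such a gradient is an example.

(a) For every $\alpha>0$ and every long horizon $T$, w.h.p.,
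$$\frac1T\sum_{t<T}\frac{\|\bar g_t\|_2^2}{C^2}\ \ge\ 1-\frac1\alpha+\frac1{\alpha T}\sum_{t<T}\Pi_t-o(1).$$

(b) Let $\alpha<1$, and let $L,\tau>0$ be constants. W.h.p., $V_t\ge d^{\,1-1/\alpha-\tau}$ for all $t\le Ln$, and the average of $\Pi_t$ over these steps is at most $1-\alpha+\tau$.

On these problems, the average retained fraction of the squared signal is at least $1-1/\alpha-o(1)$ above the threshold. Below the threshold it vanishes. The proof is in Appendix E.

**Stability Guarantee.**

**Theorem 3.** Let $m>2$ and $\alpha>0$, and let $T$ be a long horizon. There is an event $\mathcal E$ of probability $1-o(1)$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t<T}G_t\Big]\preceq\Big(\frac{m+K\alpha}{m-2}+o(1)\Big)I_d .$$

Suppose that the diagonal of $F_t$ is bounded by that of a fixed matrix $\bar F$. Then the expected time average of $\mathrm{Tr}(G_tF_t)$ on $\mathcal E$ is at most a constant times $\mathrm{Tr}(\bar F)$, which is the corresponding bound for vanilla DPSGD. The constant tends to one as $m$ grows. See Appendix F for the proof.

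**Richer Geometries.** Xu et al. suggest modeling correlations between parameters as future work. Consider the direct extension to blocks of a fixed size $b\ge2$ dividing $d$. In (1), replace $\tilde g_t^2$ by the block-diagonal part of $\tilde g_t\tilde g_t^\top$, start from $\tilde v_0=\sigma^2I_d$, and apply the remaining formulas to eigenvalues.

**Theorem 4.** For this extension, let $m=0$ and $\alpha<(b-1)/2$. For every long horizon $T$, w.h.p.,
$$V_T\le\exp\Big(-\Big(\frac{b-1}2-\alpha-o(1)\Big)\gamma^2T\Big).$$

The rate grows linearly with $b$, and there is no polynomial floor. If $F_t^{\rm bl}$ is the block-diagonal part of $F_t$, the AM–GM inequality gives $\mathrm{Tr}(G_tF_t)\ge d\det(F_t^{\rm bl})^{1/d}/V_t$. The proof is in Appendix G.

## 6 Numerical Examples

We ran no experiments. Table 1 evaluates the control parameter at illustrative settings with $\sigma=C/B$, for which $\alpha=B^2/(\gamma d)$.

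*Table 1: The control parameter and the time scale.*

| $d$ | $B$ | $\beta$ | $\alpha$ | $\gamma^{-2}$ (steps) |
|---|---|---|---|---|
| $3\times10^4$ | 500 | 0.999 | about 8300 | $10^6$ |
| $10^8$ | 200 | 0.999 | 0.4 | $10^6$ |
| $10^8$ | 500 | 0.99 | 0.25 | $10^4$ |
| $10^7$ | 500 | 0.9 | 0.25 | $10^2$ |

Large models can lie below the threshold at ordinary batch sizes. At $\beta=0.999$, the value used by Xu et al., the time scale is $10^6$ steps. Our theorems therefore do not conflict with good accuracy in shorter runs. They identify a risk in lowering $\beta$ to adapt faster, or in training for much longer.

## 7 Conclusion

The noise-corrected geometry of CA-DPSGD has a sharp transition at $C^2=(1-\beta)d\sigma^2$, and a small amount of damping prevents the collapse. Our results are asymptotic and require dense gradients. They do not cover clamped estimators or the critical case $\alpha=1$, and we do not claim that the threshold in Theorem 4 is sharp.

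## Appendix A. Additional Discussion of Related Work

**Estimators That Consume Their Own Output.** DP-AdamBC (Tang et al., 2024) also subtracts the noise variance from a moving average. Its estimate does not shape later noise, so the loop studied here is absent. Vihola (2009) asks a related collapse question for adaptive Metropolis sampling. Turgeman and Tirer (2026) give a sharp criterion for iterative Gaussian estimation as real data vanishes.

**Condensation.** The closest mathematical analogue is the Atlas model (Fernholz, 2002; Banner et al., 2005), in which only the lowest of many Brownian particles receives a drift. Chatterjee and Pal (2010) prove that its stationary weights approach a Poisson–Dirichlet law when the drift is weak. For Poisson–Dirichlet parameter $\alpha$, the expected sum of squared weights is $1-\alpha$, the value found in Theorems 1 and 2.

That analogy guided our statements, and tracking the drifts of power means is an idea from stochastic portfolio theory. The results of Chatterjee and Pal rely on an explicit stationary law. No such law is available here, because the signal can be arbitrary and adaptive, and the restoring force has its own dynamics.

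## Appendix B. Proofs of Lemmas 1 and 2

For any $g$ satisfying Assumption 2, the AM–GM inequality gives
$$\|g\|_{G_t}^2=d\langle g^2/s_t\rangle\ge\frac{d(\prod_ig_i^2)^{1/d}}{V_t}\ge\frac{d\langle g^4\rangle^{1/2}}{KV_t}\ge\frac{\|g\|_2^2}{KV_t}.$$
Averaging over the data proves the second claim of Lemma 1. A clipped gradient also satisfies Assumption 2 and has $G_t$-norm at most $C$. The same display and the triangle inequality in $\ell_4$ then prove the first claim.

For Lemma 2, substitute $\sqrt{v_t}=\lambda_ts_t$ into (1) to get $y_t=\lambda_t^2s_t^2+r_ts_t$. At $t=0$ this holds because $r_0=\beta$. Hence $k_ty_t=r_ts_t$, and
$$y_{t+1}=\beta y_t+\gamma s_t\chi_t=y_t(\beta+\gamma k_t\chi_t/r_t),$$
which is (2). ∎

## Appendix C. Auxiliary Lemmas

We take $\sigma=1$ and $d$ large, and drop the time index when it is clear. Let $\mathcal F_t$ contain the past and the batch at step $t$, but not $Z_t$. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditional moments. Define

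$$\theta=\gamma^{1/3},\qquad \phi=\langle sh^2\rangle/\gamma,\qquad \psi=\langle v\rangle/\gamma,\qquad X=\langle s\chi\rangle .$$

Here $\phi$ measures the signal and $\psi$ measures the restoring pull. Clipping and Lemmas 1 and 2 give

$$\langle h^2\rangle\le\alpha\gamma,\qquad \gamma\phi\le\langle s^2h^4\rangle^{1/2}\le K\alpha\gamma V,\tag{3}$$

$$\langle y\rangle=r+\gamma\psi,\qquad \gamma\psi=\lambda^2d\,\Pi\in[\lambda^2,d\lambda^2],\qquad \langle y_{t+1}\rangle=\beta\langle y_t\rangle+\gamma X_t.\tag{4}$$

Given $\mathcal F_t$, the $\chi_i$ are independent, with mean $1+h_i^2$ and variance $2+4h_i^2$. Since $s_i\le d$,
$$\mathbb E_tX=1+\gamma\phi,\qquad \mathrm{Var}_tX=2\Pi+O(\gamma).\tag{5}$$
By Minkowski's inequality, every fixed conditional moment of $X$ is $O(1)$.

The law of $(h_i+Z_i)^2$ increases stochastically with $h_i^2$. The quantile transform therefore gives central chi-square variables $\chi^0_{t,i}\le\chi_{t,i}$, independent of each other and of $\mathcal F_t$. They satisfy $\mathbb E_t(\chi_i-\chi_i^0)=h_i^2$. Put $U^0=\nu(k\chi^0-1)\le U$.

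We use Doob's $L^2$ maximal inequality and Burkholder's inequality (Hall and Heyde, 1980). The latter is used in the form $\|\sum D_j\|_q\le c_q(\sum\|D_j\|_q^2)^{1/2}$, for martingale differences $D_j$ and $q\ge2$.

Call step $t$ *good* if $|\langle y_t\rangle-1|\le\theta$ and $|r_t-1|\le3\theta$. This event belongs to $\mathcal F_t$. At a good step, $\nu=\gamma(1+O(\theta))$, $\lambda_t^2\le\gamma\psi\le4\theta$ and $\lambda_{t-1}\le1$.

**Lemma 3 (Good Steps).** For every constant $A$, step $t$ is good with probability $1-O(d^{-A})$, uniformly in $t$.

*Proof.* By (4), $\langle y_t\rangle-1=\gamma\sum_{j<t}\beta^{t-1-j}(X_j-1)$. By (5) and Burkholder's inequality, its $L^q$ norm is $O(\sqrt\gamma)$ for each fixed $q$. Markov's inequality with large $q$ gives the condition on $\langle y_t\rangle$. Since $r_t\le\langle y_t\rangle$, it remains to bound $r_t$ from below.

Let $\rho=\sqrt{v_{t+1}/v_t}$. The inequality $y_{t+1}\ge\beta y_t$ reads
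$$\rho^2\lambda_t^2s_t^2+\omega\rho s_t\ge\beta(\lambda_t^2s_t^2+r_ts_t).$$
So for each $i$, either $\rho_i^2\ge\beta$ or $\omega\rho_i\ge\beta r_t$. Thus $r_{t+1}=\omega\langle s_t\rho\rangle\ge\beta\min(r_t,\omega)$. By induction, $r_t\ge\beta^j\min(r_{t-j},\omega)$.

Suppose $r_t<1-3\theta$, and let $j_0=\lfloor\theta/\gamma\rfloor$. Then $r_{t-j}<1-2\theta$ for all $j\le\min(j_0,t)$. Since $r_0=\beta$, we have $t>j_0$, and so $\lambda_t\le\lambda_{t-j_0}e^{-\theta j_0}$. By (4),
$$\langle y_t\rangle-r_t\le d\,\langle y_{t-j_0}\rangle\, e^{-2\theta j_0}.$$
As $\theta j_0\ge d^{a/3}-1$, the right side is below $\theta$ when $\langle y_{t-j_0}\rangle\le2$. Therefore $\langle y_{t-j_0}\rangle>2$ or $\langle y_t\rangle<1-2\theta$. Both events have probability $O(d^{-A})$. ∎

Remove the common factor in (2) by setting $Y_t=y_t/\prod_{j<t}(\beta+\gamma/r_j)$, so that $Y_{t+1}=Y_t(1+U_t)$. Define the logarithmic power means
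$$\Phi_p=p^{-1}\log\langle Y^p\rangle\quad(p\ne0),\qquad \Phi_0=\langle\log Y\rangle .$$
They vanish at time zero and increase with $p$. Moreover,

$$0\le\Phi_1-\Phi_p\le(p^{-1}-1)\log d\quad(0<p<1),\qquad \log V=\Phi_0-\Phi_1+O(\theta)\ \text{ at good steps}.\tag{6}$$

The first relation follows from $(\sum Y_i)^p\le\sum Y_i^p$. The second follows from $\log r\le\langle\log(r+\lambda^2s)\rangle\le\log(r+\lambda^2)$.

**Lemma 4 (Drifts).** Fix $p\in(0,1)$. At a good step, the one-step increments satisfy

$$\mathbb E_t\Delta\Phi_0\le\gamma^2\big(\alpha-1+O(\theta)\big),\tag{7}$$

$$\mathbb E_t\Delta\Phi_1=\gamma^2\big(\phi-\psi-\Pi+O(\theta(1+\psi))\big),\tag{8}$$

$$\mathbb E_t\Delta\Phi_2\le O(\gamma^2),\tag{9}$$

$$\mathbb E_t\Delta\Phi_p\le\gamma^2\big(p-1+\alpha K^pe^{p(\Phi_0-\Phi_p)}+O(\theta)\big),\tag{10}$$

$$\mathbb E_t\Delta\Phi_p\ge\gamma^2\Big(p-1-O\big(\theta+(1+\psi)(d\Pi)^{p-1}V^{-p}\big)\Big).\tag{11}$$

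These increments have conditional variance $O(\gamma^2)$. For $\Phi_0$ and $\Phi_1$, it is $O(\gamma^2(\Pi+\gamma))$.

*Proof.* All Taylor expansions below are taken on $[-1/2,\infty)$, where the relevant third derivatives are bounded.

*Bound (7).* By concavity and $k_i\le1$,
$$\log(1+U_i)\le\log\big(1+\nu(\chi_i^0-1)\big)+\frac{\nu}{1-\nu}(\chi_i-\chi_i^0).$$
The first term has mean $-\nu^2+O(\gamma^3)$. Average over $i$ and use (3). The summands of $\Delta\Phi_0$ are independent and $O(\gamma)$-Lipschitz in $\chi_i$, so its variance is $O(\gamma^2/d)$.

*Identity (8).* We have $\Delta\Phi_1=\log(1+W)$, where $W=\nu(rX/\langle y\rangle-1)$. By (4) and (5),
$$\mathbb E_tW=\frac{\nu\gamma(r\phi-\psi)}{\langle y\rangle},\qquad \mathbb E_tW^2=\gamma^2(2\Pi+O(\theta)),\qquad \mathbb E_t|W|^3=O(\gamma^3).$$
Expanding the logarithm gives (8). The variance bound follows from (5), because $\Delta\Phi_1$ is $O(\gamma)$-Lipschitz in $X$.

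*Bound (9).* Direct calculation gives $\mathbb E_t(1+U_i)^2\le(1+2\nu k_ih_i^2)^2+2\nu^2$. Using $ky=rs$, (3) and $\langle y^2\rangle\ge1/2$,
$$\mathbb E_te^{2\Delta\Phi_2}\le\frac{\langle(y+2\nu rsh^2)^2\rangle}{\langle y^2\rangle}+2\nu^2=1+O(\gamma^2).$$
Jensen's inequality gives (9). For the variance,
$$\log(1-\nu)\le\Delta\Phi_2\le\nu\big(\langle y^2k^2\chi^2\rangle/\langle y^2\rangle\big)^{1/2},$$
and $\mathbb E_t\langle y^2k^2\chi^2\rangle\le3\langle(y+rsh^2)^2\rangle=O(\langle y^2\rangle)$.

*Bound (10).* Let $\pi_i=y_i^p/\sum_jy_j^p$, so that $\Delta\Phi_p=p^{-1}\log\sum_i\pi_i(1+U_i)^p$. Concavity at $U_i^0$, together with $U_i^0\le\nu(\chi_i^0-1)$, gives
$$\mathbb E_t(1+U_i)^p\le1+p(p-1)\nu^2+\frac{p\nu}{1-\nu}k_ih_i^2+O(\gamma^3).$$
Since $ky^p\le(rs)^p$, Hölder's inequality and (3) give
$$\sum_i\pi_ik_ih_i^2\le\frac{r^p\langle sh^2\rangle^p\langle h^2\rangle^{1-p}}{\langle y^p\rangle}\le\alpha\gamma\frac{(KrV)^p}{\langle y^p\rangle}\le\alpha\gamma K^pe^{p(\Phi_0-\Phi_p)}.$$
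Jensen's inequality now proves (10). Also $\log(1-\nu)\le\Delta\Phi_p\le\nu\sum_i\pi_ik_i\chi_i$. The right side has conditional $L^2$ norm $O(\gamma)$, by Minkowski's inequality and the last display.

*Bound (11).* Replacing $U$ by $U^0$ and expanding gives
$$\mathbb E_t\Delta\Phi_p\ge\sum_i\pi_i\mathbb E_tU_i^0-\frac{1-p}2\sum_i\pi_i\mathbb E_t(U_i^0)^2-\frac p2\mathbb E_t\Big(\sum_i\pi_iU_i^0\Big)^2-O(\gamma^3).$$
Here $\mathbb E_tU_i^0=-\nu(1-k_i)$ and $\mathbb E_t(U_i^0)^2\le2\nu^2$. With $\kappa=\sum_i\pi_i(1-k_i)$, the right side is at least
$$(p-1)\nu^2-2\nu\kappa-\nu^2\max_i\pi_i-O(\gamma^3).$$
Since $\langle y^p\rangle\ge(rV)^p$ and $y_i\le d\langle y\rangle$, we have $\max_i\pi_i=O(d^{p-1}V^{-p})$. Jensen's inequality with weights $s_i/d$ gives $\langle s^{1+p}\rangle\le(d\Pi)^p$. Hence
$$\kappa\le\frac{r^{p-1}\lambda^2\langle s^{1+p}\rangle}{(rV)^p}=O\big(\gamma\psi(d\Pi)^{p-1}V^{-p}\big).$$
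As $d^{p-1}\le(d\Pi)^{p-1}$, this proves (11). ∎

For an interval of steps $I=[u,t)$, write
$$|I|=\gamma^2(t-u),\qquad \int_Iz=\gamma^2\sum_{j\in I}z_j,\qquad \Delta_I\Phi=\Phi(t)-\Phi(u).$$
For a deterministic interval $J$, let $M_J$ be the maximum over $I\subseteq J$ of $|\gamma\sum_{j\in I}(X_j-\mathbb E_jX_j)|$. Doob's inequality gives $\mathbb EM_J^2=O(|J|)$.

**Lemma 5 (The Pull Is Bounded by the Signal).** If $I=[u,t)\subseteq J$ and steps $u,\dots,t$ are good, then

$$\gamma\sum_{j\in I}(\langle y_j\rangle-1)\le\int_I\phi+M_J+2\theta,\tag{12}$$

$$\int_I\psi\le\int_I\phi+m|I|+M_J+O\big(\theta(1+|I|)\big).\tag{13}$$

*Proof.* By (4), the left side of (12) equals $\gamma\sum_{j\in I}(X_j-1)-\langle y_t\rangle+\langle y_u\rangle$. Now (5) gives (12).

Let $j_*$ be the last index in $I$ with $\lambda_{j_*}>\gamma/d$. After $j_*$, or on all of $I$ if there is no such index, (4) gives $\psi_j\le\gamma$. Up to $j_*$, use
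$$\gamma\psi_j=\langle y_j\rangle-r_j\le\langle y_j\rangle-1-\log r_j=\langle y_j\rangle-1+m\log\frac1\beta-\log\frac{\lambda_j}{\lambda_{j-1}}.$$
Multiply by $\gamma$, sum, and apply (12). The last terms telescope to at most $\gamma\log(d/\gamma)=O(\theta)$. ∎

**Summing the drifts.** Let $J$ be deterministic, with $|J|\to\infty$ and polynomially many steps. By Lemma 3, w.h.p. all its steps and its right endpoint are good. Center each increment in Lemma 4 and multiply it by the indicator that the step is good. By Doob's inequality, the resulting martingales vary by $O(\sqrt{|J|})$ in $L^2$ over $J$. By (13), $\int_J\psi=O(|J|)$ w.h.p.

We may therefore sum (7)–(11) over all $I\subseteq J$ at once, including random $I$, with an error that is $o(|J|)$ in probability. For $m=0$, (6)–(8) and (13) give

$$\Delta_I\Phi_1\ge-\int_I\Pi-o(|J|),\qquad \Delta_I\log V\le\int_I(\alpha-1+\Pi)+o(|J|).\tag{14}$$

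## Appendix D. Proof of Theorem 1

We may assume $\tau<(1-\alpha)/2$. All statements about sample paths hold w.h.p.

**Step 1: Noise concentration grows slowly.** Let $Q=e^{2(\Phi_2-\Phi_1)}/d$. Since $y=rs+v$,
$$r\sqrt\Pi\le\|y\|_2/d\le r\sqrt\Pi+\gamma\psi .$$
Thus $\Pi/2\le Q\le2\Pi+O(\theta^2)$ at good steps. By (9) and (14), there is a constant $c_0>0$ with $\Delta_I\log Q\le c_0|I|+o(|J|)$.

Set $p=(1+\alpha)/2$ and $c=\min\{a/(8c_0),(1-p)/8\}$. Recall that $\theta^2\le d^{-2a/3}$. On a deterministic window of $\lfloor cn\rfloor$ steps, it follows that

$$\text{once }\Pi\le d^{-a/2},\text{ we have }\Pi\le d^{-a/4}\text{ for the rest of the window.}\tag{15}$$

On the first window, (15) applies from the start, since $\Pi_0=1/d$. Multiply the centered increments of $\Phi_0$ and $\Phi_1$, and the centered variables $\gamma X_j$, by the further indicator of $\{\Pi_j\le d^{-a/4}\}$. W.h.p. this changes nothing. By the sharper variance bounds in (5) and Lemma 4, the three martingales are then $o(1)$ throughout the window. The other errors in (14) are $O(\theta\log d)=o(1)$, and $\int\Pi=o(1)$. This proves (a).

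**Step 2: The volume is small at all later times.** Fix $t\ge cn$, and let $J=[u,t)$ have $\lfloor cn\rfloor$ steps. If $V_j<d^{-2c}$ for some $j\in J$, then (14) and $\Pi\le1$ give $V_t\le d^{-c+o(1)}$.

Otherwise, split $J$ into $I_1=[u,t_*)$ and $I_2=[t_*,t)$. Here $t_*$ is the first step with $\Pi\le d^{-a/2}$, or $t_*=t$ if there is none. On $I_1$,
$$(d\Pi)^{p-1}V^{-p}\le d^{-(1-p)/2+2c}=o(1).$$
So (7) and (11) give $\Delta_{I_1}(\Phi_0-\Phi_p)\le-(p-\alpha)|I_1|+o(\log d)$. Because $\Phi_0\le\Phi_p\le\Phi_1$, (6) yields
$$\log V_{t_*}\le-(p-\alpha)|I_1|+o(\log d).$$
On $I_2$, (14) and (15) give $\Delta_{I_2}\log V\le-(1-\alpha)|I_2|+o(\log d)$.

In both cases $V_t\le d^{-c(p-\alpha)+o(1)}$. Together with (a) and $V_t\le1$, this shows that
$$\mathbb EV_t\le2e^{-(1-\alpha)\gamma^2t}+o(1)\quad\text{uniformly in }t\ge0 .$$

**Step 3: The noise concentrates.** Let $J$ be any deterministic window with $|J|=\Theta(\log d)$. Step 2, (3), Markov's inequality, (13) and (8) give

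$$\int_J(\phi+\psi)=o(\log d),\qquad \Delta_I\Phi_1=-\int_I\Pi+o(\log d)\quad\text{for all }I\subseteq J.\tag{16}$$

Now choose a new $p\in(0,1)$ so small that $p+\alpha K^p\le\alpha+\tau/3$. By (6), $\Delta_I(\Phi_p-\Phi_1)\ge-p^{-1}\log d$. By (10) and (16),
$$\int_I\Pi\ge(1-\alpha-\tau/3)|I|-p^{-1}\log d-o(\log d).$$
Let $L_1=\max\{3/(p\tau),\,8/(1-\alpha)\}$. For every $I\subseteq J$ with $|I|\ge L_1\log d$,

$$\int_I\Pi\ge(1-\alpha-\tau)|I|\ge4\log d.\tag{17}$$

Set $L_0=L_1+\alpha^{-2}+1$, and let $J$ consist of the $\lfloor L_0n\rfloor$ steps before $t$. Taking $I=J$ proves the claim about $\Pi$.

**Step 4: The scaling factor vanishes.** By the definition of $Y$ and (16),
$$\gamma\sum_{j\in I}(r_j^{-1}-1)\ge\sum_{j\in I}\log(\beta+\gamma/r_j)=\Delta_I\log\langle y\rangle-\Delta_I\Phi_1=\int_I\Pi+o(\log d).$$
By (12), (16) and $r\le\langle y\rangle$, we also have $\gamma\sum_{j\in I}(r_j-1)\le o(\log d)$. For $r\ge1/2$,
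$$\log r\le\tfrac23(r-1)-\tfrac13(r^{-1}-1),$$
since the right side minus the left vanishes at 1 and has derivative $(2r-1)(r-1)/(3r^2)$.

For the intervals in (17), it follows that $\gamma\sum_{j\in I}\log r_j\le-\frac43\log d+o(\log d)$. This sum telescopes, and $\lambda_{j-1}\le1$ at good steps. Hence $\lambda_j\le d^{-1/\gamma}$ for all $j\in[t-N,t]$, where $N=\lceil n/\alpha^2\rceil$.

**Step 5: The exponent.** Let $u=t-N$ and $S_i=\gamma\sum_{j=u}^{t-1}(\chi^0_{j,i}-1)$. The $S_i$ are i.i.d. and independent of $\mathcal F_u$.

At a good step with $\lambda_j\le d^{-1/\gamma}$, we have $1-k_i\le\gamma^3$. The variable $\log(1+U^0_{j,i})-\gamma(\chi^0_{j,i}-1)$ then has conditional mean $-\gamma^2(1+O(\theta))$ and conditional $L^q$ norm $O(\gamma\theta)$. Center it, multiply by the indicator of such a step, and sum over $j$. By Burkholder's inequality, the sum has $L^q$ norm $O(\theta\sqrt{\log d})$. Step 4 and a union bound with large $q$ give

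$$\log Y_{t,i}\ge\log Y_{u,i}+S_i-\alpha^{-2}\log d-1\quad\text{for all }i.\tag{18}$$

We use Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII). For $N$ i.i.d. variables whose moment generating function is finite near zero, the standardized sum exceeds $z$ with probability $(1+o(1))\Pr[\mathcal N(0,1)>z]$ whenever $0\le z=o(N^{1/6})$. Since $\mathrm{Var}\,S_i=2\alpha^{-2}\log d+o(1)$, taking $\ell=2/\alpha-\tau/2$ gives
$$\Pr[S_i\ge\ell\log d]=d^{-\ell^2\alpha^2/4+o(1)},\qquad \ell^2\alpha^2/4<1 .$$

Let $R=\max_i\log Y_{u,i}-\Phi_0(u)$ and $H=\{i:\log Y_{u,i}\ge\Phi_0(u)-1\}$. Both are $\mathcal F_u$-measurable. The deviations from $\Phi_0(u)$ sum to zero, so $\#H\ge d/(1+R)$. There are two cases.

- If $R\le\log^2d$, then by independence some $i\in H$ has $S_i\ge\ell\log d$.
- If $R>\log^2d$, then by Chebyshev's inequality the maximizing coordinate has $S_i\ge-\log d$.

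In both cases, (18) and $\Phi_1\ge\max_i\log Y_i-\log d$ give
$$\Phi_1(t)\ge\Phi_0(u)+(\ell-\alpha^{-2}-1)\log d-2 .$$
On the other hand, (7) gives $\Phi_0(t)\le\Phi_0(u)+(\alpha-1)\alpha^{-2}\log d+o(\log d)$. Subtracting and using (6),
$$\log V_t\le(1+1/\alpha-\ell+o(1))\log d=(1-1/\alpha+\tau/2+o(1))\log d .$$
This proves (b). ∎

## Appendix E. Proof of Theorem 2

Here $K=1$. Since $\langle1/s\rangle\ge1$, every clipped gradient has $G_t$-norm exactly $C$. Therefore
$$h_i^2=\alpha\gamma d\,w_i,\qquad w_i=\frac{s_i^{-1}}{\sum_js_j^{-1}},\qquad s_ih_i^2\le\alpha\gamma,\qquad \phi=\frac{\alpha\|\bar g\|_2^2}{C^2}.$$

We need a lower bound that matches (7). It could fail if the signal were spent on a few very short axes, so we first rule this out. Let $\zeta=\sum_{i:h_i^2>1}w_i$ and $\hat h_i^2=\min(h_i^2,1)$. The quantile transform gives conditionally independent $\hat\chi_i\le\chi_i$ distributed as $(\hat h_i+Z_i)^2$. Put $\hat U=\nu(k\hat\chi-1)\le U$. At a good step, its $L^q$ norms are $O(\gamma)$, and

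$$\mathbb E_t\hat U_i=\nu\big(\hat h_i^2-(1-k_i)(1+\hat h_i^2)\big),\qquad \mathbb E_t\hat U_i^2\le\nu^2(2+5\hat h_i^2),\qquad \langle1-k\rangle\le\gamma\psi/r.\tag{19}$$

**The signal is spread out.** Let $\pi_i=y_i^{-1}/\sum_jy_j^{-1}$. Then
$$\Delta\Phi_{-1}=-\log\sum_i\frac{\pi_i}{1+U_i}\ge\sum_i\pi_i(\hat U_i-2\hat U_i^2).$$
We have $\pi_i=k_iw_i/\sum_jk_jw_j\ge k_iw_i$. If $h_i^2>1$, then $s_i\le\alpha\gamma$ and $k_i\ge1/2$. Thus $\sum_i\pi_i\hat h_i^2\ge\zeta/2$.

Also, $\pi_i$ decreases with $s_i$ while $1-k_i$ increases. Chebyshev's sum inequality gives $\sum_i\pi_i(1-k_i)\le\langle1-k\rangle$. By (19), the lower bound on $\Delta\Phi_{-1}$ has conditional mean at least $\gamma\zeta/3-O(\gamma^2(1+\psi))$ and variance $O(\gamma^2)$.

Sum over $J=[0,T)$. By (8) and (13), w.h.p. $\Phi_{-1}(T)\le\Phi_1(T)\le O(|J|)$ and $\int_J\psi=O(|J|)$. Hence $\int_J\zeta=O(\gamma|J|)$.

**A matching drift.** We have $\Delta\Phi_0\ge\langle\log(1+\hat U)\rangle$, and the right side has conditional variance $O(\gamma^2)$. Moreover, $\alpha\gamma(1-\zeta)\le\langle\hat h^2\rangle\le\alpha\gamma$. Chebyshev's sum inequality gives $\langle(1-k)(1+\hat h^2)\rangle\le(1+\alpha\gamma)\langle1-k\rangle$. Expanding the logarithm and using (19),
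$$\mathbb E_t\langle\log(1+\hat U)\rangle\ge\gamma^2\big(\alpha(1-\zeta)-1-\psi-O(\theta(1+\psi))\big).$$
Consequently, w.h.p.,

$$\Delta_I\Phi_0\ge\int_I(\alpha-1-\psi)-o(|J|)\quad\text{for all }I\subseteq J.\tag{20}$$

**Part (a).** Combine (20) and (8) with $\Phi_0(T)\le\Phi_1(T)$. The terms in $\psi$ cancel, leaving
$$\int_J\phi\ge\int_J(\alpha-1+\Pi)-o(|J|).$$
Divide by $\alpha|J|$.

**Part (b).** Take $T=\lceil Ln\rceil$. By (16), $\int_J(\phi+\psi)=o(\log d)$, so the last display gives the bound on $\Pi$.

Choose $p\in(0,\alpha)$ with $1/p<1/\alpha+\tau/2$, and let $c_1=p^{-1}\log(\alpha/(\alpha-p))$. Whenever $\Phi_p-\Phi_0>c_1$, the right side of (10) is at most $\gamma^2(\alpha-1+O(\theta))$. At any good step it is at most $O(\gamma^2)$.

Given $t\le T$, sum (10) from the last time $u\le t$ at which $\Phi_p-\Phi_0\le c_1$, and compare with (20). This gives $\Phi_p(t)-\Phi_0(t)\le o(\log d)$, simultaneously for all $t\le T$. By (6),
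$$\log V_t\ge(1-1/p-o(1))\log d ,$$
which proves (b). ∎

## Appendix F. Proof of Theorem 3

Fix a coordinate $i$ and let $z_t=1/(y_{t,i}\lambda_{t-1}^\gamma)$. Then $z_0=1+o(1)$. The weighted AM–GM inequality gives $\beta+\gamma/r_t\ge r_t^{-\gamma}$. By (2),
$$z_{t+1}\le\frac{\omega^\gamma z_t}{1+U_i^0}\le\frac{e^{-m\gamma^2}z_t}{1+U_i^0}.$$
At a good step,
$$\mathbb E_t(1+U_i^0)^{-1}\le1+\nu(1-k_i)+2\nu^2+O(\gamma^3).$$
Since $(1-k_i)/y_i\le\lambda_t^2/r_t^2$, we also have
$$z_t(1-k_i)\le(1+O(\theta))\lambda_t^{2-\gamma}\le(1+O(\theta))\gamma\psi_t+O(\gamma^2).$$
The last inequality follows by treating $\lambda_t\ge\gamma^2$ and $\lambda_t<\gamma^2$ separately.

Let $\mathcal E_t$ be the event that steps $0,\dots,t$ are good. The preceding bounds give
$$\mathbb E[z_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\big(1-(m-2-O(\theta))\gamma^2\big)\mathbb E[z_t\mathbf 1_{\mathcal E_t}]+(1+O(\theta))\gamma^2\,\mathbb E[\psi_t\mathbf 1_{\mathcal E_t}]+O(\gamma^3).$$

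Apply (13) to the initial run of good steps in $J=[0,T)$. The last step of that run contributes at most $4\gamma\theta$ to $\int\psi$. Since $\phi\le K\alpha$ and $\mathbb EM_J=o(|J|)$,
$$\frac1T\sum_{t<T}\mathbb E[\psi_t\mathbf 1_{\mathcal E_t}]\le m+K\alpha+o(1).$$
Summing the recursion and using $\gamma^2T\to\infty$ now yields
$$\frac1T\sum_{t<T}\mathbb E[z_t\mathbf 1_{\mathcal E_t}]\le\frac{m+K\alpha}{m-2}+o(1).$$

Finally, at a good step $\lambda_{t-1}\le1$, so
$$(G_t)_{ii}=\frac{r_t+\lambda_t^2s_{t,i}}{y_{t,i}}\le\frac{r_t}{y_{t,i}}+\frac{\lambda_t^2}{r_t}\le(1+O(\theta))z_t+O(\theta).$$
All bounds are uniform in $i$. Take $\mathcal E=\mathcal E_T$, which has probability $1-o(1)$ by Lemma 3. ∎

## Appendix G. Proof of Theorem 4

The matrices $G_t^{-1}$, $\tilde v_t$ and $v_t$ share an eigenbasis that respects the blocks. Let $s$, $y$ and $v$ denote their eigenvalues, and express $h_t$ and $Z_t$ in this basis. Given $\mathcal F_t$, the vector $Z_t$ is still standard Gaussian. The identities $y=s(r+\lambda^2s)$ and (4) continue to hold, as does $\langle h^2\rangle\le\alpha\gamma$.

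In the original coordinates, let $q_i$ be the trace of the block of $G_t^{-1}$ that contains coordinate $i$. Then $\langle q\rangle=b$. For any $g$ satisfying Assumption 2,
$$\|g\|_{G_t}^2\ge\sum_i\frac{g_i^2}{q_i}\ge\frac db\Big(\prod_ig_i^2\Big)^{1/d}\ge\frac{\|g\|_2^2}{Kb}.$$
Hence $\phi\le Kb\alpha$, which gives (5) and the moment bounds on $X$.

The proof of Lemma 3 applies to sorted eigenvalues, because $\tilde v_{t+1}\succeq\beta\tilde v_t$ implies $y_{t+1}\ge\beta y_t$ in that order. The proofs of (6), (8) and Lemma 5 use only the facts above, so they also carry over.

It remains to replace (7). By the matrix determinant lemma, one step multiplies the determinant of a block $P$ of $Y$ by
$$(1-\nu)^{b-1}\Big(1-\nu+\nu\sum_{i\in P}k_i\chi_i\Big).$$
As in the proof of (7), at a good step the conditional mean of its logarithm is at most
$$(b-1)\log(1-\nu)+\mathbb E_t\log\Big(1+\nu\Big(\sum_{i\in P}\chi_i^0-1\Big)\Big)+\frac\nu{1-\nu}\sum_{i\in P}h_i^2 .$$
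The variable $\sum_{i\in P}\chi_i^0-1$ has mean $b-1$ and second moment $b^2+1$. The first two terms therefore sum to $-\nu^2b(b+1)/2+O(\gamma^3)$. Adding over the $d/b$ conditionally independent blocks and dividing by $d$,
$$\mathbb E_t\Delta\Phi_0\le\gamma^2\Big(\alpha-\frac{b+1}2+O(\theta)\Big),\qquad \mathrm{Var}_t\Delta\Phi_0=O(\gamma^2/d).$$
With this in place of (7), inequality (14) on $J=[0,T)$ becomes
$$\log V_T\le\int_J\Big(\alpha-\frac{b+1}2+\Pi\Big)+o(|J|).$$
Since $\Pi\le1$, the theorem follows. ∎
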